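# Tight Bounds on the Number of Penalty Updates for Smooth Strongly Convex Problems with Linear Equality Constraints and Known Optimal Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many subproblems a penalty function method must solve to reach the least exact penalty parameter without exceeding it by more than a factor $1+\eta$, where $0<\eta\le 1/2$. The problems have $m$ linear equality constraints, penalized by a norm, and a smooth strongly convex objective with condition number at most $\kappa$. The update rule is given the optimal value and sees the problem only through exact solutions of the subproblems. For every norm and every $\kappa\ge2$, we prove that the optimal worst-case number of updates is of order $m\log(\kappa/\eta)$. This order is attained by composing the dual update of Burachik and Kaya with the classical update, whatever the conditioning of the constraints. If only an upper estimate of the optimal value is given, at least $m\min\{\kappa,1/\eta\}/9$ updates are necessary. For quadratic objectives the norm matters: $4m-1$ updates suffice for the Euclidean norm, while the maximum norm requires order $m\log(1/\eta)$ when $m\ge 6$ and $\log_2(1/\eta)\le2^{m/4}$.

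**Key words:** Exact penalty function, penalty parameter update, least exact penalty parameter, overshoot, lower bound, oracle complexity.

**Mathematical Subject Classification:** 90C25; 90C20; 90C60; 49M29; 49M37.

## 1 Introduction

An exact penalty method adds to the objective a multiple $d$ of a constraint violation $f^+$, and increases $d$ until the minimizer becomes feasible. This happens at a threshold $\overline d_{\min}$ which is not known in advance. Small increments require many subproblems, while large ones may produce a parameter far above the threshold.

The classical penalty update (CPU) multiplies $d$ by a constant. In [4], Burachik and Kaya proposed the dual penalty update (DPU)

$$d_{k+1}=d_k+\beta\,\frac{\overline H-H(d_k)}{f^+(x_k)+\varepsilon}. \tag{1}$$

Here $H$ is the dual function, $x_k$ solves the current subproblem, and $\overline H$ is the optimal value, which they replace in practice by an upper estimate. They proved that $\overline d_{\min}$ is itself an exact parameter precisely when $H$ is differentiable there. Their experiments indicate that (1) can reach the threshold in few steps, and that even a moderate overshoot can spoil the computed solution. Related step-size rules are compared on an optimal control problem in [5]. These works leave open how few updates are possible when the overshoot is prescribed.

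For $\beta=1$ and $\varepsilon=0$, rule (1) is the Newton–Dinkelbach iteration [7]. The general bounds for this iteration involve the ratio of a data-dependent quantity to a tolerance [2]. For a related projection method there is a bound for rational data [9]. Bounds depending only on the dimension are known for linear fractional problems over 0–1 vectors [14, 6]. The closest minimax result we know is that of Wang, Chen and Xia [15] on root finding for concave functions. They assume slopes bounded away from zero and allow queries on both sides of the root. In our setting the slope vanishes at the threshold, and crossing the threshold is restricted.

Our first aim is a lower bound for all update rules. We consider $m$ linear equality constraints and a smooth strongly convex objective with condition number at most $\kappa$. These problems satisfy the differentiability hypothesis of [4]. We require $d_k\le(1+\eta)\overline d_{\min}$, with $0<\eta\le1/2$. For every penalty norm and every $\kappa\geq2$, we show that a rule which uses $\overline H$ and the output of the subproblems needs at least $m\log_2(\kappa/\eta)/24$ updates in the worst case. With only an upper estimate of $\overline H$, it needs at least $m\min\{\kappa,1/\eta\}/9$. For the maximum norm, which is used in the experiments of [4], a bound of order $m\log(1/\eta)$ holds even for quadratic objectives, provided $m\ge6$ and $\log_2(1/\eta)\le 2^{m/4}$.

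Our second aim is to attain the bounds for known $\overline H$. Neither the CPU rule nor the DPU rule admits a bound in terms of $m$, $\kappa$ and its own parameters. We prove that their composition needs $O(m\log(\kappa/\eta))$ updates. The constant is absolute, so the bound does not depend on the norm, the constraint matrix or the ratio $\overline d_{\min}/d_0$. To our knowledge, neither this bound nor the matching lower bounds were previously available.

Section 2 describes the model. Section 3 gives the lower bounds for an arbitrary norm, and Section 4 treats quadratic objectives. Section 5 analyses the combined rule, and Section 6 concludes.

## 2 Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^m$ with dual norm $\|\cdot\|_*$, and let $|\cdot|$ denote the Euclidean norm. We write $a^+:=\max\{0,a\}$. Consider the problem

$$(P)\qquad \text{minimize } f_0(x) \text{ over } x\in\mathbb R^n \text{ subject to } f^+(x):=\|Ax-b\|=0 .$$

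We say that $(P)$ belongs to $\mathcal P(\|\cdot\|,\kappa)$ if $A$ has rank $m$ and, for some $\mu>0$, the function $f_0$ is $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient. The dimension $n$ is arbitrary. Every strictly convex quadratic objective has $\kappa=1$ after a linear change of variables. By strong convexity and [13, Theorem 2.1.5], for all $x,x'$,

$$f_0(x')-f_0(x)-\langle\nabla f_0(x),x'-x\rangle\ \ge\ \max\Big\{\frac\mu2|x'-x|^2,\ \frac{|\nabla f_0(x')-\nabla f_0(x)|^2}{2\kappa\mu}\Big\}. \tag{2}$$

For $d\ge0$, let $x(d)$ be the unique minimizer of $L(x,d):=f_0(x)+d f^+(x)$, and put $H(d):=L(x(d),d)$. The point $x=x(d)$ is characterized by the existence of $z\in\mathbb R^m$ with

$$\nabla f_0(x)=A^Tz,\qquad \|z\|_*\le d,\qquad \langle z,b-Ax\rangle=d f^+(x). \tag{3}$$

Let $\overline x$ solve $(P)$, put $\overline H:=f_0(\overline x)$, and define the multiplier $\lambda$ by $\nabla f_0(\overline x)=A^T\lambda$. By (3), $x(d)=\overline x$ exactly when $d$ is at least

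$$\overline d_{\min}=\|\lambda\|_*. \tag{4}$$

For $d<\overline d_{\min}$ we have $H(d)<\overline H$ and $f^+(x(d))>0$. All the points $x(d)$ lie in the compact set $\{f_0\le\overline H\}$, so the framework of [4] applies. Since the minimizers are unique, $H$ is differentiable on $(0,\infty)$.

An *update rule* is given the class, the tolerance $\eta$, a parameter $d_0\in(0,\overline d_{\min})$ and, unless stated otherwise, the value $\overline H$. At step $k$ it receives the *response*

$$x_k:=x(d_k),\qquad f_0(x_k),\qquad f^+(x_k).$$

It then chooses $d_{k+1}\ge0$ as an arbitrary function of everything it has received. It has no other access to $f_0$, $A$ or $b$, and arithmetic is exact.

The run stops at the first $k$ with $d_k\ge\overline d_{\min}$, when $x_k=\overline x$. The rule *succeeds within $N$ updates* if this index satisfies

$$k\le N\qquad\text{and}\qquad d_k\le(1+\eta)\,\overline d_{\min}.$$

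Let $N^*(\|\cdot\|,\kappa,\eta)$ be the least $N$ for which some rule succeeds within $N$ updates for every problem in $\mathcal P(\|\cdot\|,\kappa)$ and every admissible $d_0$. We assume throughout that $0<\eta\le1/2$.

As is usual in oracle complexity [12], the lower bounds come from problems that are hard to tell apart. Problems $P_1,\dots,P_K$ with thresholds $D_1,\dots,D_K$ form a *ladder of length $K$* if there are numbers $\delta_j\in(0,D_j)$ such that

- $(1+\eta)D_j\le\delta_{j+1}$ for $j<K$;
- $P_j$ and $P_K$ give the same response to every $d\in[0,\delta_j]$.

**Lemma 1** *Suppose that a rule receives the same initial data on all the problems of a ladder, with $d_0\le\delta_1$. Then it succeeds within $N$ updates on at most $N$ of them.*

*Proof.* Let $d_0,d_1,\dots$ be the run on $P_K$. The run on $P_j$ agrees with it up to and including the choice of the first parameter $d_k>\delta_j$. If the rule succeeds on $P_j$ within $N$ updates, then this index exists, $1\le k\le N$, and $d_k\in(\delta_j,(1+\eta)D_j]$. These intervals are pairwise disjoint, so different $j$ give different $k$. $\square$

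Thus a ladder of length $K$ with a common optimal value gives $N^*\ge K$.

**Remark 1** Averaging over $j$ shows that a randomized rule which succeeds within $N$ updates with probability at least $1/2$ on each $P_j$ has $N\ge K/2$. Hence Theorems 1–3 below also hold for such rules, with the bounds halved.

## 3 Lower Bounds for Every Norm

We first show that a one-dimensional difficulty can be repeated once for each constraint. A differentiable function $\phi:\mathbb R\to\mathbb R$ is said to have *curvature in* $[\alpha,\alpha']$ if

$$\alpha(t'-t)\le\phi'(t)-\phi'(t')\le\alpha'(t'-t)\qquad\text{for all } t<t'.$$

**Lemma 2** *Let $\phi,\phi_1,\dots,\phi_K$ have curvature in $[\alpha,\alpha']$, where $0<\alpha\le\alpha'<\kappa\alpha$, and let $\phi(0)=0$. Suppose that $t_1,\dots,t_K>0$ satisfy*

*(a) $\phi_j=\phi$ on $[t_j,\infty)$ and $\phi'(t_j)>0$, for $j\le K$;*

*(b) $(1+\eta)\phi_j'(0)<\phi'(t_{j+1})$, for $j<K$.*

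*Then, for every norm on $\mathbb R^m$, the class $\mathcal P(\|\cdot\|,\kappa)$ contains a ladder of length $mK$. Each of its optimal values is a positive multiple of one of the numbers $-\phi_j(0)$.*

*Proof.* By Auerbach's lemma [10], there is a basis $e_1,\dots,e_m$ of $\mathbb R^m$, with dual basis $e_1^*,\dots,e_m^*$, such that $\|e_i\|=\|e_i^*\|_*=1$ for all $i$. For a small $\theta>0$, take $n=m$, $b=0$ and

$$Ax:=\sum_{k=1}^m\theta^{2k}x_ke_k,\qquad F(x):=-\sum_{k=1}^m\theta^{2k}\phi(x_k/\theta^k).$$

In this proof subscripts on $x$ denote coordinates. Fix a smooth function $\chi$ on $\mathbb R^m$ with $\chi(0)=1$ and compact support in $\{|x|<\min_jt_j\}$. For $1\le i\le m$ and $1\le j\le K$, let $P_{ij}$ have the objective

$$F_{ij}(x):=F(x)+\theta^{2i}(\phi-\phi_j)(x_i/\theta^i)+\phi'(0)\,\chi(x/\theta^i)\sum_{k>i}\theta^kx_k. \tag{5}$$

The second term changes the $i$th multiplier. The third removes the larger multipliers of the later coordinates.

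The first two terms of (5) form a separable function which is $\alpha$-strongly convex with an $\alpha'$-Lipschitz gradient. With $\chi_k(x):=x_k\chi(x)$, the third term equals $\phi'(0)\sum_{k>i}\theta^{k+i}\chi_k(x/\theta^i)$. Its Hessian is therefore $O(\theta)$, uniformly in $x$. Since $\alpha'<\kappa\alpha$, every $P_{ij}$ belongs to the class when $\theta$ is small.

The only feasible point is $0$, and $F_{ij}(0)=-\theta^{2i}\phi_j(0)$. Differentiating (5) at $0$ gives the multiplier

$$\lambda=-\phi'(0)\sum_{k<i}\theta^{-k}e_k^*-\phi_j'(0)\,\theta^{-i}e_i^*.$$

By (4), the threshold of $P_{ij}$ is $D_{ij}=\theta^{-i}(\phi_j'(0)+O(\theta))$. Put $\delta_{ij}:=\theta^{-i}\phi'(t_j)$ and order the pairs $(i,j)$ lexicographically. We have $\phi_j'(0)>\phi_j'(t_j)=\phi'(t_j)$, so $\delta_{ij}<D_{ij}$ for small $\theta$. For small $\theta$ we also have $(1+\eta)D_{ij}\le\delta_{i,j+1}$ by (b), and $(1+\eta)D_{iK}\le\delta_{i+1,1}$ by comparing powers of $\theta$.

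It remains to compare the responses. Let $0\le d\le\delta_{ij}$, and let $x$ minimize $F(x)+d\|Ax\|$. By (3), $|\partial_iF(x)|\le d\,\theta^{2i}$. Hence

$$\phi'(x_i/\theta^i)\le d\,\theta^i\le\phi'(t_j),$$

and so $x_i/\theta^i\ge t_j$. The last two terms of (5) then vanish at $x$, together with their gradients. By (3), $x$ also solves the subproblem of $P_{ij}$, with the same objective value and the same violation. Thus $P_{ij}$ responds on $[0,\delta_{ij}]$ exactly as the problem with objective $F$ does. This holds for every pair $(i,j)$, so the problems form a ladder. $\square$

Two choices of the functions $\phi_j$ give the dependence on $\eta$ and on $\kappa$.

**Theorem 1** *For every norm on $\mathbb R^m$, every $\kappa\ge2$ and every $\eta\in(0,1/2]$,*

$$N^*(\|\cdot\|,\kappa,\eta)\ \ge\ \frac m{24}\log_2\frac\kappa\eta .$$

*Proof.* Put $E:=\log_2(1/\eta)$ and $K:=\max\{1,\lfloor(E-2)/4\rfloor\}$, so that $K\ge E/10$. Define

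$$\omega(s):=\begin{cases}s,& s\le0,\\ s(1-s)^2,&0\le s\le1,\\ 0,&s\ge1,\end{cases}$$

and take

$$t_j:=16^{-j},\qquad \phi(t):=t-\frac{t^2}2,\qquad \phi_j(t):=\phi(t)-\frac{t_j^2}{12}\,\omega(t/t_j).$$

The function $\omega$ is continuously differentiable, and $-4\le\omega''\le2$ on each piece. So the curvatures lie in $[2/3,7/6]$, and the ratio of these endpoints is less than $2$. Condition (a) of Lemma 2 is clear, and $\phi_j(0)=0$. For $j<K$ we have $\eta\le2^{-4K-2}\le t_j/64$, and therefore

$$(1+\eta)\phi_j'(0)=(1+\eta)\Big(1-\frac{t_j}{12}\Big)<1-\frac{t_j}{16}=\phi'(t_{j+1}).$$

Lemmas 1 and 2 give

$$N^*\ge m\max\{1,E/10\}. \tag{6}$$

Next suppose that $\kappa\ge128$. Put $K:=\lfloor(\log_2\kappa)/7\rfloor$, $t_j:=25^{1-j}$ and

$$\phi_j(t):=\begin{cases}3t_j^{-1/2}t-t_j^{-3/2}t^2,&t\le t_j,\\ 2\sqrt t,&t_j\le t\le1,\\ 2+(t-1)-(t-1)^2/4,&t\ge1.\end{cases}$$

Let $\phi:=\phi_K$. These functions are continuously differentiable, vanish at $0$ and satisfy (a). Their curvatures lie in $[1/2,\,2\cdot125^{K-1}]$, and $4\cdot125^{K-1}<128^K\le\kappa$. Moreover,

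$$(1+\eta)\phi_j'(0)=3(1+\eta)5^{j-1}<5^j=\phi'(t_{j+1}).$$

Hence $N^*\ge mK\ge m(\log_2\kappa)/14$. For $\kappa<128$ the inequality $N^*\ge m(\log_2\kappa)/14$ follows from (6). Adding $10N^*\ge mE$ and $14N^*\ge m\log_2\kappa$ completes the proof. $\square$

The method implemented in [4] uses an upper estimate $\widehat H$ in place of $\overline H$. The logarithmic dependence is then impossible.

**Theorem 2** *Fix a norm on $\mathbb R^m$, $\kappa\ge2$ and $\eta\in(0,1/2]$. Suppose that a rule is given an arbitrary number $\widehat H\ge\overline H$ instead of $\overline H$, and always succeeds within $N$ updates on $\mathcal P(\|\cdot\|,\kappa)$. Then*

$$N\ \ge\ \frac m9\min\{\kappa,1/\eta\}.$$

*Proof.* Put $M:=\min\{\kappa,1/\eta\}$ and $K:=\max\{1,\lfloor M/3\rfloor-1\}$, so that $K\ge M/9$. Take

$$t_j:=1-\frac j{K+1},\qquad\phi(t):=t-\frac{t^2}2,\qquad \phi_j(t):=\phi(t)+\frac12\Big(1-\frac2\kappa\Big)\big((t_j-t)^+\big)^2.$$

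The curvatures lie in $[2/\kappa,1]$, and condition (a) of Lemma 2 holds. We have $\phi_j'(0)=1-t_j+2t_j/\kappa\le1$. If $j<K$, then $2/\kappa+\eta\le3/M\le1/(K+1)$, and so

$$(1+\eta)\phi_j'(0)<\frac j{K+1}+\frac2\kappa+\eta\le\phi'(t_{j+1}).$$

Lemma 2 gives a ladder of length $mK$. Since $\phi_j(0)\ge0$, the number $\widehat H=0$ is a valid estimate for all its problems. Now apply Lemma 1. $\square$

**Remark 2** For $m\ge2$, a more accurate estimate does not remove the difficulty. Keep only the problems $P_{ij}$ with $i\ge2$, and start from $d_0=\delta_{11}$. Then $\widehat H-\overline H=O(\theta^4)$, while evaluating $F(x)+d_0\|Ax\|$ at $(\theta t_1,0,\dots,0)$ gives $H(d_0)\le-\theta^2t_1^2/2$. So $(m-1)M/9$ updates are necessary even if $\widehat H-\overline H$ is at most any prescribed positive fraction of $\overline H-H(d_0)$.

## 4 Quadratic Problems

The examples of Section 3 alter the objective near the solution. This is impossible when $\kappa=1$, and Theorem 1 does not extend to that case for every norm.

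**Remark 3** For the Euclidean norm, $N^*(|\cdot|,1,\eta)\le4m-1$ for every $\eta$. Indeed, write $f_0(x)=\frac\mu2|x-c|^2$ plus a constant. For $0<d<\overline d_{\min}$ put $t:=f^+(x(d))/d$. Then (3) gives $b-Ax(d)=tz$, and hence

$$z=(\mu^{-1}AA^T+tI)^{-1}(b-Ac),\qquad d^2=|z|^2. \tag{7}$$

So $d^2$ is a rational function of $t$, with numerator of degree at most $2m-2$ and denominator of degree at most $2m$. Its value at $t=0$ is $\overline d_{\min}^{\,2}$. The responses to $4m-1$ distinct parameters in $(0,d_0]$, starting with $d_0$, determine this function. The next parameter can then be $\overline d_{\min}$.

We show that the maximum norm behaves differently. The problems in our ladder will differ only in the scaling of one constraint.

**Lemma 3** *Let $a_1,\dots,a_{m-1},c\in\mathbb R^n$ be linearly independent, and put*

$$p(u):=\max_\nu|\langle a_\nu,u\rangle|,\qquad \psi(d):=\max_{|u|\le1}\{\langle c,u\rangle-d\,p(u)\}.$$

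*Let $0<\delta_j<\delta_j'$ and $D_j:=2\delta_j'-\delta_j$ for $1\le j\le K$. Suppose that $\psi(\delta_j')<\psi(\delta_j)/2$ for $j\le K$, and $(1+\eta)D_j\le\delta_{j+1}$ for $j<K$. Then $N^*(\|\cdot\|_\infty,1,\eta)\ge K$.*

*Proof.* Define $P_j$ by

$$f_0(x):=\tfrac12|x|^2-\langle c,x\rangle,\qquad f^+(x):=\max\{p(x),\,|\langle c,x\rangle|/D_j\}.$$

Its solution is $0$, its optimal value is $0$, and its multiplier is $(0,\dots,0,-D_j)$. So its threshold is $D_j$.

Let $0\le d\le\delta_j$. The function $\psi$ is nonnegative, nonincreasing and convex, and hence $\psi(d)\ge\psi(\delta_j)>0$. Minimizing along rays shows that the minimizer of $f_0+dp$ is $x=\psi(d)u$, where $u$ attains the maximum defining $\psi(d)$. Since $-p(u)$ is a subgradient of $\psi$ at $d$,

$$p(u)\ge\frac{\psi(\delta_j)-\psi(\delta_j')}{\delta_j'-\delta_j}>\frac{\psi(\delta_j)}{D_j-\delta_j}.$$

Therefore $0<\langle c,u\rangle\le\psi(\delta_j)+\delta_jp(u)<D_jp(u)$, which gives $f^+(x)=p(x)$. As $f^+\ge p$ everywhere, $x$ also solves the subproblem of $P_j$. The response $(x,f_0(x),p(x))$ does not involve $j$. So the $P_j$ form a ladder, and Lemma 1 applies. $\square$

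The next lemma encodes $2^\ell$ tangents of a square root by $2\ell$ inequalities. It is a hyperbolic version of the folding construction of Ben-Tal and Nemirovski [3]; see also [8]. A similar recursion appears in [1].

Fix an integer $\ell\ge1$ and put

$$R:=2^{2^\ell},\qquad \xi_j:=2\cdot4^{j-1}/R^2\quad(1\le j\le2^\ell),$$

so that $2/R^2\le\xi_j\le1/2$. We define linear forms in the variables $s,r,w_1,\dots,w_\ell$. Start with $U_\ell:=s/R$ and $V_\ell:=Rr$. For $l=\ell,\dots,1$, put

$$U_{l-1}:=2^{-2^{l-1}}(U_l+V_l-w_l),\qquad V_{l-1}:=2^{2^{l-1}}w_l.$$

Let $Z:=U_0+V_0$. We call the $2\ell$ forms $U_l-w_l$ and $V_l-w_l$, for $1\le l\le\ell$, the *slacks*.

**Lemma 4** *Let $\xi$ be one of the numbers $\xi_j$.*

*(a) The form $\xi s+r/\xi-Z$ is a nonnegative combination of the slacks, with coefficients summing to at most $R$.*

*(b) For $s=1$ and $r=\xi^2$, there are $w_1,\dots,w_\ell$ for which $Z=2\xi$ and all the slacks lie in $[0,R]$.*

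*Proof.* Put $k_\ell:=-\log_2(R\xi_j)=2^\ell-2j+1$ and $k_{l-1}:=|k_l|-2^{l-1}$. By downward induction, $k_l$ is odd and $|k_l|<2^l$ for $l\ge1$. In particular $k_1=\pm1$ and $k_0=0$.

Let $G_l:=2^{-k_l}U_l+2^{k_l}V_l$. Then $G_\ell=\xi s+r/\xi$ and $G_0=Z$. Since $G_{l-1}=2^{-|k_l|}(U_l+V_l-w_l)+2^{|k_l|}w_l$, we have

$$G_l-G_{l-1}=\big(2^{|k_l|}-2^{-|k_l|}\big)\cdot\begin{cases}V_l-w_l,&k_l>0,\\ U_l-w_l,&k_l<0.\end{cases}$$

Summing over $l$ proves (a), because $\sum_{l=1}^\ell2^{2^l-1}\le R$.

For (b), take $w_l:=\xi2^{-|k_l|}$. Downward induction gives $U_l=\xi2^{k_l}$ and $V_l=\xi2^{-k_l}$ for all $l$. Thus $w_l=\min\{U_l,V_l\}$, each slack lies between $0$ and $\xi2^{|k_l|}\le R$, and $Z=2\xi$. $\square$

Independent copies of this construction would lose a factor $\ell$, which is of order $\log\log(1/\eta)$. We avoid the loss by using a single copy at many scales of $d$, with two additional constraints for each scale.

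**Theorem 3** *Let $m\ge6$ and $1\le\log_2(1/\eta)\le2^{m/4}$. Then*

$$N^*(\|\cdot\|_\infty,1,\eta)\ \ge\ \frac m{112}\log_2\frac1\eta .$$

*Proof.* Put $E:=\log_2(1/\eta)$ and

$$\ell:=\max\{1,\lfloor\log_2E\rfloor-2\},\qquad q:=\lfloor m/2\rfloor-\ell-1.$$

Then $2^{\ell-1}\ge E/16$. If $\ell=1$, then $q\ge m/7$. If $\ell\ge2$, then $\ell\le m/4-2$, so $q\ge m/4$; in this case also $\eta\le R^{-4}$. It is therefore enough to find $q2^{\ell-1}$ pairs as in Lemma 3.

We first define the constraints. Introduce further variables $t_1,r_1,\dots,t_q,r_q$, and put

$$\zeta:=\frac1{2R^2},\qquad Y:=\frac s2+\zeta Z.$$

Let $F_1,\dots,F_{m-1}$ be the following $1+2\ell+2q$ forms, together with the zero form if $m$ is odd:

$$s;\qquad s-\sigma/R\ \text{ for each slack }\sigma;\qquad t_i-Y\ \text{ and }\ t_i-Y+r-r_i\ \text{ for }1\le i\le q.$$

Take new variables $e_1,\dots,e_{m-1}$ and a large number $\Lambda$. We regard all the variables as linear functions of the Euclidean vector

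$$u=\big(s,r,w_1,\dots,w_\ell,\ \Lambda t_1,\Lambda^2r_1,\dots,\Lambda^{2q-1}t_q,\Lambda^{2q}r_q,\ \Lambda^{2q+1}e_1,\dots,\Lambda^{2q+1}e_{m-1}\big).$$

Define $a_\nu$ and $c$ by

$$\langle a_\nu,u\rangle:=F_\nu+e_\nu,\qquad\langle c,u\rangle:=\sum_{k=1}^q2^kt_k.$$

These vectors are linearly independent, because $e_\nu$ occurs only in $a_\nu$ and $c\ne0$. Put

$$C_i:=\sum_{k=1}^i2^k,\qquad\delta_{ij}:=C_i\Big(\frac32+\zeta\xi_j\Big).$$

We claim that

$$\lim_{\Lambda\to\infty}\Lambda^{2i}\psi(\delta_{ij})=\frac{C_i\zeta}{\xi_j}\qquad(1\le i\le q,\ 1\le j\le2^\ell). \tag{8}$$

For the upper estimate, write $\xi=\xi_j$ and $W:=\max_\nu|F_\nu|$. Then $W\ge s$, and every slack is at least $-R(W-s)$. Lemma 4(a) gives $Z\le\xi W+r/\xi+R^2(W-s)$. Hence

$$Y\le\Big(\frac12+\zeta\xi\Big)W+\frac{\zeta r}\xi.$$

We also have $t_k\le W+Y$ for all $k$, and $t_i\le W+Y-(r-r_i)^+$. Since $C_i\zeta/\xi\le C_i/4\le2^i$, it follows that

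$$\sum_{k\le i}2^kt_k\ \le\ \delta_{ij}W+\frac{C_i\zeta}\xi r-2^i(r-r_i)^+\ \le\ \delta_{ij}W+\frac{C_i\zeta}\xi r_i.$$

If $|u|\le1$, then $|r_i|\le\Lambda^{-2i}$. Moreover, all the $e_\nu$, and all the $t_k$ with $k>i$, have modulus at most $\Lambda^{-2i-1}$. In particular $p(u)\ge W-\Lambda^{-2i-1}$. Therefore

$$\psi(\delta_{ij})\le\frac{C_i\zeta}\xi\Lambda^{-2i}+O(\Lambda^{-2i-1}).$$

For the lower estimate, choose $s,r,w_1,\dots,w_\ell$ as in Lemma 4(b), so that $Y=1/2+2\zeta\xi$. Take $t_k=1+Y$ and $r_k=\xi^2$ for $k\le i$, and set the remaining variables to zero. The forms $s-\sigma/R$ lie in $[0,1]$. The two forms containing $t_k$ equal $1$ if $k\le i$, and equal $-Y$ and $\xi^2-Y$ if $k>i$. Thus $p(u)=1$, and

$$\langle c,u\rangle-\delta_{ij}p(u)=C_i\zeta\xi,\qquad|u|=\Lambda^{2i}\xi^2(1+o(1)).$$

Testing the definition of $\psi$ with $u/|u|$ completes the proof of (8).

Since $\xi_{j+1}=4\xi_j$, by (8) we can fix $\Lambda$ so that $\psi(\delta_{i,j+1})<\psi(\delta_{ij})/2$ for all $i$ and all $j<2^\ell$. Take the $q2^{\ell-1}$ pairs $(\delta_{ij},\delta_{i,j+1})$ with $j$ odd, in lexicographic order. For such a pair,

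$$D_{ij}:=2\delta_{i,j+1}-\delta_{ij}=C_i\Big(\frac32+7\zeta\xi_j\Big)\le2C_i.$$

If the next pair has the same $i$, then $\ell\ge2$ and

$$\delta_{i,j+2}-D_{ij}=9C_i\zeta\xi_j\ge9C_iR^{-4}\ge\eta D_{ij}.$$

If the next pair begins with $\delta_{i+1,1}$, then $(1+\eta)D_{ij}\le3C_i<\frac32C_{i+1}<\delta_{i+1,1}$. All the hypotheses of Lemma 3 hold. $\square$

**Remark 4** Some restriction on $\eta$ is necessary in Theorem 3, because $N^*(\|\cdot\|_\infty,1,\eta)\le3^m$. To see this, rescale $x$ so that $\mu=1$, and let $d<\overline d_{\min}$. Put $u:=\overline x-x(d)$ and $g:=\|Au\|_\infty$. By (3), rule (1) with $\beta=2$ and $\varepsilon=0$ sends $d$ to

$$d+|u|^2/g=\langle\lambda,Au\rangle/g\le\overline d_{\min}.$$

Consider the signed rows of $A$ whose inner product with $u$ equals $g$. Let $a$ be one of them, and let $\Pi$ be the orthogonal projection onto the subspace on which they all agree. Optimality within this subspace gives $u=\Pi(A^T\lambda-da)$. So, for this set of signed rows, $g=\langle\Pi a,u\rangle$ is an affine function of $d$ with slope $-|\Pi a|^2$. Since $|u|^2/g\ge g/|\Pi a|^2$, the update reaches or passes the zero of that function. Hence the same set cannot recur below the threshold, and there are fewer than $3^m$ such sets.

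## 5 Combined Penalty Update

The CPU rule $d_{k+1}=(1+\eta)d_k$ respects the bound on the overshoot, but its number of updates grows with $\log(\overline d_{\min}/d_0)$. The next example shows that the DPU rule can be arbitrarily slow even when this ratio is bounded.

**Example 1** Fix $\beta>0$ and $\varepsilon\ge0$ in (1). For $0<\theta<1$, take the Euclidean norm and

$$f_0(x)=\tfrac12|x|^2,\qquad A=\operatorname{diag}(1,\theta),\qquad b=(1,\theta^2),\qquad d_0=\sqrt{1+\theta}.$$

Then $\overline d_{\min}=\sqrt2$. Let $d_0\le d<\sqrt2$ and $\sigma:=\sqrt{d^2-1}$. In (7) we have $z_1=1/(1+t)$ and $z_2=\theta^2/(\theta^2+t)$. So $z_2\ge\sigma\ge\sqrt\theta$, and hence $t\le\theta^2/z_2\le\sigma^2$ and $z_2^2\le\sigma^2+2t\le3\sigma^2$. Since $\overline H-H(d)=\frac12|\overline x-x(d)|^2$,

$$\frac{\overline H-H(d)}{f^+(x(d))}=\frac{tz_1^2+z_2(1-z_2)}{2d}\le2\sigma.$$

Thus $d_{k+1}\le d_k+2\beta\sqrt{d_k^2-1}$ until the run stops. The right-hand side is a continuous increasing function of $d_k$ which fixes $1$ and does not depend on $\theta$. So the number of updates tends to infinity as $\theta\to0$, although $m=2$ and $\kappa=1$.

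We now apply one update after the other. Write $h_k:=\overline H-H(d_k)$ and $g_k:=f^+(x_k)$.

**Penalty Method with the Combined Rule**

**Step 0** Take $d_0\in(0,\overline d_{\min})$ and put $k=0$.

**Step *k*.1** Compute $x_k=x(d_k)$. If $g_k=0$, return $x_k$.

**Step *k*.2** Put

$$d_{k+1}=(1+\eta)\Big(d_k+\frac{h_k}{g_k}\Big), \tag{9}$$

increase $k$ by one, and go to Step $k$.1.

The rule does not use $m$, $\kappa$ or the norm. It respects the bound on the overshoot, because

$$\overline H=H(\overline d_{\min})\le L(x_k,\overline d_{\min})=H(d_k)+(\overline d_{\min}-d_k)g_k$$

gives $d_{k+1}\le(1+\eta)\overline d_{\min}$.

Counting the pieces of $H$ would not give a good bound. For a quadratic objective and the maximum norm, the subproblem is dual to a Lasso problem, whose solution path can have exponentially many pieces [11]. We show instead that a long run produces a nonsingular matrix of order greater than $m$ whose rank is at most $m$. Put

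$$B:=\frac{4\sqrt\kappa}\eta,\qquad\rho:=\frac1{(3B)^2}=\frac{\eta^2}{144\,\kappa}.$$

**Lemma 5** *Let $M$ be a square matrix with $|M_{ii}|\ge1$ for all $i$, $|M_{ij}|\le B$ for $i>j$, and $|M_{ij}|\le B\rho^{\,j-i}$ for $i<j$. Then $M$ is nonsingular.*

*Proof.* The matrix with entries $(3B)^{j-i}M_{ij}$ is similar to $M$ and has the same diagonal. Its off-diagonal entries have modulus at most $B(3B)^{-|i-j|}\le3^{-|i-j|}$. It is therefore strictly diagonally dominant. $\square$

The next lemma limits both the number of large increases of $d_k$ and the number of large decreases of $h_k$. Along the run, $d_k$ increases and $h_k$ does not.

**Lemma 6** *Let $k_1<\dots<k_q$ be indices in a run of (9), with $d_{k_q+1}<\overline d_{\min}$. Then $q\le m$ in each of the following cases.*

*(a) $d_{k_i+1}\le\rho\,d_{k_{i+1}}$ for all $i<q$.*

*(b) $h_{k_{i+1}}\le\rho^2h_{k_i+1}$ for all $i<q$.*

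*Proof.* Let $y:=\nabla f_0(\overline x)$. For indices with $d_k<\overline d_{\min}$, put

$$v_k:=\nabla f_0(x_k),\qquad u_k:=\frac{\overline x-x_k}{g_k},\qquad\tau_k:=\langle y,u_k\rangle.$$

By (3), $y$ and all the $v_k$ lie in the range of $A^T$, which has dimension $m$. Since $\|Au_l\|=1$, (3) also gives

$$|\langle v_k,u_l\rangle|\le d_k,\qquad\langle v_k,u_k\rangle=d_k. \tag{10}$$

Consequently $h_k=f_0(\overline x)-f_0(x_k)-\langle v_k,\overline x-x_k\rangle$. By (2) and the Cauchy–Schwarz inequality,

$$|\langle y-v_k,u_l\rangle|\le\frac{2\sqrt{\kappa h_kh_l}}{g_l}=2\sqrt{\frac{\kappa h_k}{h_l}}\cdot\frac{h_l}{g_l}. \tag{11}$$

By the convexity of $f_0$,

$$\tau_l\ge\frac{f_0(\overline x)-f_0(x_l)}{g_l}=d_l+\frac{h_l}{g_l}. \tag{12}$$

In case (a), define the $q\times q$ matrix

$$M_{ij}:=\frac{\langle v_{k_j},u_{k_i}\rangle}{d_{k_j}}.$$

By (10), $M_{ii}=1$ and $|M_{ij}|\le1$. For $l<k$ we have

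$$\langle v_k,u_l\rangle=d_l+\langle y-v_l,u_l\rangle-\langle y-v_k,u_l\rangle.$$

So (11) and (9) give

$$|\langle v_k,u_l\rangle|\le d_l+4\sqrt\kappa\,\frac{h_l}{g_l}\le4\sqrt\kappa\,d_{l+1}.$$

For $i<j$, repeated use of (a) gives $d_{k_i+1}\le\rho^{\,j-i}d_{k_j}$. Hence $|M_{ij}|\le B\rho^{\,j-i}$.

In case (b), define instead

$$M_{ij}:=\frac2\eta\cdot\frac{\langle y-v_{k_j},u_{k_i+1}\rangle}{\tau_{k_i+1}}.$$

For $i\ge j$, (10), (9) and (12) give

$$|\langle v_{k_j},u_{k_i+1}\rangle|\le d_{k_j}\le\frac{d_{k_i+1}}{1+\eta}\le\frac{\tau_{k_i+1}}{1+\eta}.$$

Therefore $1\le2/(1+\eta)\le M_{ij}\le4/\eta\le B$. For $i<j$, (11), (12) and repeated use of (b) give

$$|M_{ij}|\le B\sqrt{h_{k_j}/h_{k_i+1}}\le B\rho^{\,j-i}.$$

In both cases $M$ is nonsingular by Lemma 5. Its columns are the images of vectors in the range of $A^T$ under a single linear map. So its rank is at most $m$, and $q\le m$. $\square$

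**Theorem 4** *For every norm on $\mathbb R^m$, every $\kappa\ge1$ and every $\eta\in(0,1/2]$, rule (9) succeeds on every problem in $\mathcal P(\|\cdot\|,\kappa)$ within*

$$(2m+1)\Big(22+6\log_2\frac\kappa\eta\Big)$$

*updates.*

*Proof.* We have already checked the overshoot. Suppose that $d_{k+1}<\overline d_{\min}$. The inequality $H(d_k)\le L(x_{k+1},d_k)$ reads

$$h_{k+1}+(d_{k+1}-d_k)g_{k+1}\le h_k. \tag{13}$$

Since $d_{k+1}-d_k\ge h_k/g_k$, this gives Radzik's inequality [14],

$$\frac{h_{k+1}}{h_k}+\frac{g_{k+1}}{g_k}\le1,\qquad\text{and hence}\qquad h_{k+1}g_{k+1}\le\frac{h_kg_k}4. \tag{14}$$

Since $d_{k+1}-d_k\ge\eta d_k$, (13) also gives

$$g_{k+1}\le\frac{h_k}{\eta d_k}. \tag{15}$$

Put $J:=3+\lceil\log_4(\eta^{-1}\rho^{-5})\rceil$. Then

$$J\le4+\tfrac12\log_2\big(144^5\kappa^5\eta^{-11}\big)\le22+6\log_2(\kappa/\eta).$$

If $d_{k+J}<\overline d_{\min}$, then (9), (14) and (15), in this order, yield

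$$\frac{h_{k+J}^2}{d_{k+J}}\le h_{k+J-1}\,g_{k+J-1}\le4^{3-J}h_{k+2}\,g_{k+2}\le\frac{4^{3-J}}\eta\cdot\frac{h_{k+1}^2}{d_{k+1}}\le\rho^5\,\frac{h_{k+1}^2}{d_{k+1}}.$$

It follows that

$$d_{k+1}\le\rho\,d_{k+J}\qquad\text{or}\qquad h_{k+J}\le\rho^2h_{k+1}. \tag{16}$$

Suppose that the run reaches the index $(2m+1)J$ with $d_{(2m+1)J}<\overline d_{\min}$. Then (16) holds for the $2m+1$ indices $k=0,J,\dots,2mJ$, and the same alternative holds for $m+1$ of them. By the monotonicity of $d_k$ and $h_k$, these $m+1$ indices satisfy (a) or (b) of Lemma 6. This is a contradiction, so the run stops within $(2m+1)J$ updates. $\square$

Since $\log_2(\kappa/\eta)\ge1$, Theorems 1, 3 and 4 give the following.

**Corollary 1** *Let $0<\eta\le1/2$.*

*(a) For every norm on $\mathbb R^m$ and every $\kappa\ge2$,*

$$\frac m{24}\log_2\frac\kappa\eta\ \le\ N^*(\|\cdot\|,\kappa,\eta)\ \le\ 84\,m\log_2\frac\kappa\eta.$$

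*(b) If $m\ge6$ and $\log_2(1/\eta)\le2^{m/4}$, then*

$$\frac m{112}\log_2\frac1\eta\ \le\ N^*(\|\cdot\|_\infty,1,\eta)\ \le\ 84\,m\log_2\frac1\eta.$$

*In both cases rule (9) is optimal up to an absolute constant factor.*

## 6 Conclusion

For smooth strongly convex problems with linear equality constraints and known optimal value, we have determined how far the update rule of [4] can be improved. Multiplying the Newton–Dinkelbach iterate by $1+\eta$ bounds the number of updates by $O(m\log(\kappa/\eta))$, independently of the constraint matrix. When $\kappa\ge2$, no use of past minimizers, randomization or choice of norm improves this order. For quadratic objectives the Euclidean norm does allow an improvement, while the maximum norm does not in the range of Theorem 3.

These are worst-case results for exactly solved subproblems, and the examples behind the lower bounds are badly scaled. Theorem 2 shows that the logarithmic bound cannot survive when the optimal value is replaced by an upper estimate. We have not determined the optimal number of updates in that setting.
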